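# Online Convex Optimization with Hard Constraints: The Memory Cost of Going Beyond $\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a learner must remember in order to respect adversarial hard constraints in online convex optimization. In dimension $d$ and over $T$ rounds, $O(\sqrt T)$ regret with cumulative hard violation $V$ requires, and can be achieved with,

$$\frac{d^2}{4}\log_2\frac{\sqrt T}{V}\ \pm\ O\big(d\log T+d^2\log(d\log T)\big)$$

bits of memory. The formula holds for every $V$ from $O(d^3\log^2T)$ up to $\sqrt T$. Under Slater's condition with a constant margin, the leading term is exactly halved. The lower bound applies to randomized learners that see the loss and constraint functions in full and know a feasible point in advance. It shows that an algorithm which stores only a few vectors cannot improve the exponent in the known $\tilde O(\sqrt T)$ violation bound by more than $O(1/d)$. The upper bound is attained by a deterministic algorithm with first-order feedback, Simplicial-Cone Online Optimization (SCOO). For a fixed constraint, in contrast, $O(d\log T)$ bits give $O(1)$ violation.

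## 1 Introduction

In constrained online convex optimization (COCO), a learner picks $x_t\in\mathbb R^d$ and is then shown a convex loss $f_t$ and a convex constraint $g_t$. It wants a total loss close to that of the best fixed feasible decision. When the constraints are hard, it is also charged

$$\mathcal V(T)=\sum_{t=1}^Tg_t^+(x_t),\qquad (\cdot)^+=\max(\cdot,0),$$

so caution in one round cannot repair a violation in another.

Guo, Liu, Wei and Ying [8] sought one inexpensive algorithm for two worlds. Their algorithm RECOO carries only an iterate and a penalty variable from round to round. It has $O(\sqrt T)$ regret, with $O(1)$ violation for a fixed constraint and $O(T^{3/4})$ violation for adversarial constraints. Sinha and Vaze [13] lowered the second bound to $O(\sqrt T\log T)$ with an equally small state. Their lower bound needs a dimension that grows with $T$. In the plane, a learner that keeps every past constraint achieves $O(T^{1/3})$ [3].

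This leaves a basic question: can an algorithm as light as RECOO close the gap between the two worlds? We show that it cannot, and we compute the number of bits that each improvement over $\sqrt T$ costs.

### 1.1 Main contributions

**Algorithm:** SCOO summarizes the past constraints by $d+1$ affine inequalities, stored at a tunable resolution $1/\kappa$. It follows the regularized leader inside the region that they define. A violated constraint modifies one inequality if it is visible at this resolution, and causes a gradient step otherwise.

**Regret, violation and memory bounds:** Let $\xi\ge0$ be the Slater margin, and write the memory as $M=\frac{d^2}{4}\log_2\kappa$. Up to the error terms in Theorem 3, the best violation compatible with $O(\sqrt T)$ regret is

$$\frac{\sqrt T}{\kappa+\xi\kappa^2}.$$

- Without Slater's condition, each halving of the violation costs $d^2/4$ bits. Polylogarithmic violation costs $\frac{d^2}{8}\log_2T$ bits, to leading order.
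- With a constant Slater margin, both costs are halved. In this case we also obtain the full trade-off: regret $R\ge\sqrt T$ and violation $V$ cost $\frac{d^2}{8}\log_2\frac{T}{RV}$ bits, to leading order.
- With at most $d^2$ bits, regret $R\ge\sqrt T$ forces violation $\Omega(T/R)-\sqrt d$, with an absolute constant. Slater's condition does not help in this range.

| Reference | Regret | Violation | What is stored |
|---|---|---|---|
| [8] | $O(\sqrt T)$ | $O(T^{3/4})$ | $O(1)$ vectors |
| [13] | $O(\sqrt T)$ | $O(\sqrt T\log T)$ | $O(1)$ vectors |
| [14] | $\tilde O(\sqrt{dT}+T^\beta)$ | $\tilde O(dT^{1-\beta})$ | $T^{O(d)}$ expert weights |
| [12] | $\tilde O(\sqrt{dT})$ | $\tilde O(\sqrt{dT})$ | all past constraints |
| [3], $d=2$ | $O(\sqrt T)$ | $O(T^{1/3})$ | all past constraints |
| This paper | $O(\sqrt T)$ | $T^v$ | $\frac{d^2}{4}(\frac12-v)\log_2T$ bits, optimal |
| This paper, Slater | $O(\sqrt T)$ | $T^v$ | $\frac{d^2}{8}(\frac12-v)\log_2T$ bits, optimal |

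Table 1: Convex losses and adversarial constraints. The last two rows give leading terms, for $0<v<1/2$.

**Analysis:** Low regret forces a learner to keep moving in new directions. If the constraints hide a subspace of dimension $d/2$, such moves are safe only to the precision at which the learner remembers that subspace. These subspaces have $d^2/4$ degrees of freedom. For the upper bound, we show that arbitrary convex constraints cost no more than this. One matrix of condition number about $\kappa$, known up to a small relative error, is a sufficient summary, and about $\kappa^{d^2/4}$ such matrices need to be distinguished.

### 1.2 Related work

**COCO with hard constraints:** Long-term constraints, and the device of tightening them, are due to [9]. The hard violation and its squared version were studied in [20]. Table 1 lists the closest rates. For strongly convex losses, logarithmic regret and violation are possible when all past constraints are kept [12]. None of these works proves a bound on the necessary storage.

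**Optimization with limited memory:** Our memory model follows [17]. Lower bounds for convex minimization began with [10]; see [11] for recent ones. Blanchard [4] showed that deterministic algorithms with $d^{2-\Omega(1)}$ bits need $\mathrm{poly}(1/\epsilon)$ separation queries to solve feasibility problems of accuracy $\epsilon\ge e^{-d^{o(1)}}$. For fixed $d$ and $\epsilon\to0$, the upper bound of [5] and the lower bound of [19] are both polylogarithmic in $1/\epsilon$.

Our obstruction is of a different kind. Feasibility is trivial in our instances, because the origin satisfies every constraint. The difficulty comes from the regret requirement. It stays polynomial in $T$ in a fixed dimension and persists well beyond $d^2$ bits.

**Techniques:** The lower bound combines two existing ideas. Losses orthogonal to the learner's decisions appear in [1] and, for learners that rarely switch, in [6]. The memory cost of producing robustly independent vectors near a random kernel is the subject of the orthogonal vector game of [10] and its refinement in [4].

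SCOO draws on the method of simplices [18], on determinant potentials for cutting planes [15], and on barrier regularization [2]. Bounding regret and violation in one inequality follows [8]. Using past violation to justify a smaller learning rate is in the spirit of [13].

## 2 COCO-Hard with bounded memory

In round $t$, the learner plays $x_t\in\mathcal X$. The adversary sees $x_1,\dots,x_t$ and reveals $f_t$ and $g_t$. It does not see the learner's state or random seeds. Against a deterministic learner, this is equivalent to fixing all functions in advance.

**Regret and violation.** With $\mathcal K=\{x\in\mathcal X:g_t(x)\le0\ \forall t\}$, define

$$\mathcal R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x),\qquad \mathcal V(T)=\sum_{t=1}^Tg_t^+(x_t).$$

**Memory.** An *$M$-bit learner* has at most $2^M$ states and receives a fresh i.i.d. random seed in every round. Its decision is a function of the state and the seed. Its next state is a function of the state, the seed, and the entire functions $f_t,g_t$. These two maps are measurable and may depend on the problem parameters, including $T$. Computation within a round is unrestricted. A round counter, if one is used, is part of the state and costs $\log_2T$ bits.

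Throughout, $d,T\ge3$. The Euclidean and operator norms are both written $\|\cdot\|$, and $\mathbb B$ is the closed unit ball. The notation $O(\cdot)$ hides absolute constants.

## 3 SCOO: A simplicial-cone online optimization algorithm

The inputs are a resolution $\kappa\in[1,T]$, a regret level $R\in[\sqrt T,T]$, and the margin $\xi$ of Assumption 3 below. Put

$$n=d+1,\quad \rho=\frac1\kappa,\quad \omega=8n\rho,\quad \delta=\frac{\xi R}{T},\quad \Lambda=n\ln(5T),$$

$$\eta_k=\frac{\Lambda}{2^k\sqrt T},\quad \beta=\frac1{16n^2},\quad \nu=\frac1{4000n^5}.$$

**Frames and centers.** Identify an affine function $s$ on $\mathbb R^d$ with the row vector $(s(0),\nabla s)\in\mathbb R^n$. A *frame* is an invertible $n\times n$ matrix $B$, whose rows $b_1,\dots,b_n$ are read as affine functions. Given $w\in\mathbb R^d$, its *center* is

$$x=\arg\max_{u\in\mathcal X}\ \langle w,u\rangle-\frac\Lambda2\|u\|^2+\sum_{i=1}^n\ln b_i(u),$$

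where the logarithm of a nonpositive number is $-\infty$. The *normalized frame* $Z$ has rows $z_i=b_i/b_i(x)$. Every affine function has a unique expansion $s=\sum_i\sigma_iz_i$. Note that $s(x)=\sum_i\sigma_i$, and write $|s|_Z=\sum_i|\sigma_i|$.

**Cuts.** Call $s$ *sharp* if $0<4n\,s(x)<|s|_Z$. To *cut* with a sharp $s$, choose $i$ with the largest $\sigma_i$. The new frame is $Z$ with row $i$ replaced by $(1-\beta)z_i+\beta s/\sigma_i$. The center and the normalized frame are recomputed after each cut.

**Codebook.** Fix a smallest set $\mathcal N$ of matrices with the following property. Whenever

$$\|Z^{-1}\|\le8n^{3/2}\quad\text{and}\quad\|Z\|\le42\sqrt n\,\Lambda\kappa,\tag{1}$$

some $Y\in\mathcal N$ satisfies $\|YZ^{-1}-I\|\le\nu$. To *encode* $Z$ is to replace the frame by $(I+2\nu\mathbf 1\mathbf 1^\top)Y$ for such a $Y$.

---

**SCOO: Simplicial-Cone Online Optimization**

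**Initialization:** Start phase $k=0$. Every phase starts with $w=0$, $Q=0$, and the frame with rows $1,\,2+u_1,\dots,2+u_d$.

For $t=1,\dots,T$:

- **Decision:** play the center $x_t$.
- **Observe:** $\ell_t\in\partial f_t(x_t)$, $a_t\in\partial g_t(x_t)$ and $v_t=(g_t(x_t)+\delta)^+$. Let $e_t(u)=\langle a_t,x_t-u\rangle$.
- **Gradient round** (if $v_t=0$ or $|e_t|_Z\le\omega$): set $r_t=\min(1,v_t/\omega)$ and $\pi_t=r_t^2/4$. Replace $w$ by the point of $(T\sqrt d)^{-1}\mathbb Z^d$ nearest to $w-\eta_k\ell_t-\frac{r_t}{2\omega}a_t$.
- **Cut round** (otherwise): set $\pi_t=\beta/8$.
  1. Cut with one of the functions $\rho+e_t$ and $\rho$ that is sharp.
  2. While one of the $2d$ functions $2\pm u_l$ is sharp, cut with it.
  3. If $\max_i\|\nabla z_i\|>14\Lambda\kappa$, declare *overflow*. Otherwise encode $Z$.
- **Phase update:** add $\lfloor T\pi_t\rfloor/T$ to $Q$. If $Q\ge6\Lambda$ or overflow occurred, start phase $k+1$.

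---

Step 1 is always possible. Both functions equal $\rho$ at $x_t$, and their difference satisfies $|e_t|_Z>8n\rho$.

The number $|e_t|_Z$ measures the width of the stored region in the direction of the violated constraint. When the region is wide, a cut makes definite progress, even after encoding. When it is thin, a further cut would require more bits. A gradient step is effective in that case, because its progress scales with $\kappa^2v_t^2$. A phase ends only when the learner has outperformed every feasible point by a known amount, and that surplus pays for halving the learning rate.

**Assumption 1** *The set $\mathcal X\subseteq\mathbb B$ is closed and convex.*

**Assumption 2** *All $f_t$ and $g_t$ are convex and 1-Lipschitz on $\mathbb R^d$.*

**Assumption 3** *For a given $\xi\in[0,1/2]$, some $x^\circ\in\mathcal X$ satisfies $g_t(x^\circ)\le-\xi$ for all $t$.*

The case $\xi=0$ only says that the baseline exists, while $\xi>0$ is Slater's condition. SCOO is not given $x^\circ$. Write

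$$H=C_0d^3\ln^2T,\qquad \Delta=d\log T+d^2\log(d\log T),$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 1** *Under Assumptions 1–3, SCOO uses at most $\frac{d^2}{4}\log_2\kappa+O(\Delta)$ bits and satisfies*

$$\mathcal R(T)\le5R+H,\qquad \mathcal V(T)\le H\left(1+\min\left\{\frac{\sqrt T}{\kappa},\ \frac{T}{\xi R\kappa^2}\right\}\right).$$

Division by $\xi=0$ is read as $+\infty$. The next theorem shows that these bits are needed.

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds. Let $\mathcal X=\mathbb B$, $R\ge\sqrt T$, $\epsilon\in(0,1]$ and $q=\lfloor(d-1)^2/4\rfloor$. Suppose that an $M$-bit learner has $\mathbb E\mathcal R(T)\le R$ against every adversary obeying Assumptions 2 and 3. Then one such adversary forces*

$$\mathbb E\mathcal V(T)\ge\frac{c\,\epsilon^2\,T}{R\,(\kappa+\xi\kappa^2)}-\sqrt d,\qquad\text{where }\kappa=2^{(1+\epsilon)M/q}.$$

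*Its constraints are affine, and the origin satisfies all of them.*

**Remark 1** *Take $\epsilon=1$. If $M\le d^2$, then $\kappa=O(1)$, so $O(\sqrt T)$ regret forces violation $\Omega(\sqrt T)-\sqrt d$. If the learner stores $s$ vectors with $O(\log T)$ bits per coordinate, the bound is $\Omega(T^{1/2-O(s/d)})-\sqrt d$. This covers every redesign of the step sizes, penalties or per-round subproblems in [8, 13] that keeps a state of the same size.*

Together the two theorems give the main result. For $\mathcal X=\mathbb B$, let $M^*(R,V)$ be the least $M$ for which some $M$-bit learner guarantees $\mathbb E\mathcal R(T)\le6R$ and $\mathbb E\mathcal V(T)\le V$ under Assumptions 2 and 3.

**Theorem 3** *Let $R\ge\sqrt T$, $V\ge2H$ and $X=T/(RV)\ge1$. If $R=\sqrt T$ or $\xi X\ge1$, then*

$$M^*(R,V)=\frac{d^2}{4}\log_2\min\left\{X,\sqrt{X/\xi}\right\}\ \pm\ O(\Delta).$$

**Remark 2** *When $X$ is a fixed positive power of $T$, the relative error tends to zero as $d\to\infty$ and $\log T/\log d\to\infty$. In this sense the constants $1/4$ (for $\xi=0$) and $1/8$ (for constant $\xi>0$) are exact.*

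**Extension to both worlds.** A preliminary stage in the style of RECOO recovers the fixed-constraint guarantee of [8]. The learner need not be told which world it is in.

**Corollary 1** *Theorem 1 also holds for a variant of SCOO, with $4\sqrt T$ added to the regret and $5$ added to the violation. When $g_t=g$ for all $t$, this variant uses $O(d\log T)$ bits and has $\mathcal R(T)\le4\sqrt T$ and $\mathcal V(T)\le3$.*

We prove Theorem 1 next and Theorem 2 in Section 4. Theorem 3 and Corollary 1 are proved in Appendices C and D.

### 3.1 Proof of Theorem 1

Let $\mathcal K_\delta=\{u\in\mathcal X:g_t(u)\le-\delta\ \forall t\}$. It contains $x^\circ$ because $\delta\le\xi$. For phase $k$, let $L_k(u)$ be the sum of $\langle\ell_t,x_t-u\rangle$ over its gradient rounds, and let $\Pi_k$ be the sum of $\pi_t$ over all its rounds. The following two lemmas are proved in Appendix B.

**Lemma 1 (Self-bounding property)** *SCOO is well defined. For every phase $k$ and every $u\in\mathcal K_\delta$,*

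$$\eta_kL_k(u)+\Pi_k+6\Lambda\cdot\mathbb 1\{\text{phase }k\text{ overflows}\}\le3\Lambda.\tag{2}$$

**Lemma 2 (Size of the codebook)** $\log_2|\mathcal N|\le\lfloor n^2/4\rfloor\log_2\kappa+O(n^2\log(n\log T))+O(n\log T)$.

A completed phase has overflowed or has $\Pi_k\ge Q\ge6\Lambda$. Therefore (2) gives

$$L_k(u)\le3\cdot2^k\sqrt T\ \text{ in every phase},\qquad L_k(u)\le-3\cdot2^k\sqrt T\ \text{ in a completed phase}.\tag{3}$$

Since $L_k(u)\ge-2T$, at most $2+\log_2T$ phases are started. Rounding $Q$ loses at most 1 in a phase, and each $\pi_t\le1$, so $\Pi_k\le6\Lambda+2$. Hence

$$\Pi:=\sum_{t=1}^T\pi_t=O(d\log^2T).$$

Choose $C_0$ so that $H\ge\max\{258n^2\Pi,\ d\}$ always holds.

There are at most $128n^2\Pi$ cut rounds, and at most $4\Pi$ gradient rounds have $r_t=1$. Call these rounds *exceptional*. Their number is at most $H/2$. In the other rounds $v_t=\omega r_t$, so

$$\sum_{t\text{ not exceptional}}v_t^2\le4\omega^2\Pi\le H/\kappa^2.\tag{4}$$

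**Regret bound:** Let $x^*\in\mathcal K$ be the baseline, and put $u=(1-R/T)x^*+(R/T)x^\circ$. Then $u\in\mathcal K_\delta$ and $\|u-x^*\|\le2R/T$. If $k$ is the last phase started, (3) gives

$$\sum_{i\le k}L_i(u)\le3\sqrt T\Big(2^k-\sum_{i<k}2^i\Big)=3\sqrt T.$$

By convexity, this bounds the regret against $u$ over the gradient rounds. Each cut round adds at most 2, and replacing $u$ by $x^*$ adds at most $2R$. Thus $\mathcal R(T)\le3\sqrt T+H+2R\le5R+H$.

**Violation bound:** Every round has $g_t^+(x_t)\le2$, so the exceptional rounds contribute at most $H$. For the others, $g_t^+(x_t)\le v_t$, and Cauchy–Schwarz with (4) bounds their contribution by $\sqrt{HT}/\kappa$. If $\delta>0$, we also have

$$g_t^+(x_t)=(v_t-\delta)^+\le\frac{v_t^2}{4\delta},$$

which bounds their contribution by $HT/(\xi R\kappa^2)$.

**Memory bound:** Between rounds, the frame is either the initial one or is determined by an element of $\mathcal N$. The vector $w$ lies on its grid and has norm at most $T(\Lambda+\kappa+1)$, so it takes $O(d\log(dT))$ bits. The counters $Q$ and $k$ take $O(\log(dT))$ bits. The claim follows from Lemma 2, since $n^2/4=d^2/4+O(d)$ and $\kappa\le T$. ∎

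## 4 The lower bound: proof of Theorem 2

Notation introduced in this section is local to it. Write $x=(x^0,\bar x)\in\mathbb R\times\mathbb R^D$ with $D=d-1$, and set

$$m=\lfloor D/2\rfloor,\quad j=\lfloor\epsilon m/6\rfloor,\quad k=\lceil D/2\rceil-j,\quad p=(m-j)(k-j),\quad \gamma^2=\frac{j+1}{D}.$$

Since $q=m\lceil D/2\rceil$ and $D\le3m$, we have

$$p\ge q\Big(1-\frac\epsilon6\Big)\Big(1-\frac\epsilon3\Big)\ge\frac{q}{1+\epsilon},\qquad \frac\epsilon{18}\le\gamma^2\le1.\tag{5}$$

The remaining parameters are

$$\rho=\frac1{10^5\kappa},\quad \theta=\frac{32R}{T}\Big(1+\frac{200\xi}{\rho}\Big),\quad \tau=\frac{\rho\theta}{200},\quad J=\Big\lfloor\frac{\gamma^2}{4k\theta^2}\Big\rfloor.$$

We will show that

$$\mathbb E\mathcal V(T)\ge\frac{\gamma^4\rho}{6400\,\theta}-\sqrt d.\tag{6}$$

Substituting (5) and the values of $\rho$ and $\theta$ then gives the theorem. If $J=0$, then $\gamma/\theta<2\sqrt k$ and the right side of (6) is negative. So assume $J\ge1$.

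### 4.1 The adversary

Draw $A\in\mathbb R^{m\times D}$ with independent standard Gaussian entries. Let $P$ be the orthogonal projector onto $\ker A$. Fix a $1/2$-net $\mathcal W$ of the unit sphere of $\mathbb R^m$ with $|\mathcal W|\le5^m$ [16]. Then $\max_{w\in\mathcal W}\langle w,y\rangle\ge\|y\|/2$ for every $y$.

The game has $J$ *epochs*, each consisting of $k$ *stages*. The adversary keeps a subspace $U\subseteq\mathbb R^D$, which is reset to $\{0\}$ at the start of each epoch. It also keeps a vector $S\in\ker A$, which starts at $0$ and is never reset.

At the start of a stage, it forms an orthonormal basis of $U^\perp$ by a fixed measurable rule depending only on $U$. It picks a vector $v$ from this basis or its negative such that

$$\|Pv\|\ge\gamma\quad\text{and}\quad\langle Pv,S\rangle\ge0.\tag{7}$$

This is possible. Indeed $\dim U\le k-1$, so $U^\perp\cap\ker A$ has dimension at least $j+1$. The values $\|Pv\|^2$ over the basis therefore sum to at least $j+1$, and the sign of $v$ is free.

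By default, the adversary answers $x_t$ with $f_t(x)=|x^0|/2$ and $g_t\equiv-1$. During a stage there are three cases.

- **Shielded round:** $\xi|x_t^0|>\tau$. It gives the default answer.
- **Drift round:** the round is not shielded and $\operatorname{dist}(\bar x_t,U)\le\theta$. It uses the loss $f_t(x)=(|x^0|-\langle v,\bar x\rangle)/2$ and adds $Pv$ to $S$.
- **Escape:** the round is not shielded and $\operatorname{dist}(\bar x_t,U)>\theta$. It replaces $U$ by $U+\operatorname{span}(\bar x_t)$, and the stage ends.

An escape is *caught* if $\|A\bar x_t\|\ge\rho\theta\sqrt m$. In that case the adversary takes $w\in\mathcal W$ maximizing $\langle w,A\bar x_t\rangle$ and uses the constraint

$$g_t(x)=\frac{\langle A^\top w,\bar x\rangle}{2\|A^\top w\|}-\xi x^0.\tag{8}$$

After all $J$ epochs it gives the default answer.

All these functions are convex and 1-Lipschitz. Assumption 3 holds with $x^\circ=(1,0)$. Every point $(0,\bar x)\in\mathbb B$ with $\bar x\in\ker A$ is feasible, including the origin.

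### 4.2 Regret forces escapes, and most epochs catch several

**Lemma 3** *All $J$ epochs are completed with probability at least $7/8$.*

**Proof** Let $n_i$ be the number of drift rounds in the $i$-th stage of the game. There are at most $Jk\le\gamma^2/(4\theta^2)$ stages. By (7) and Cauchy–Schwarz, the final value of $S$ satisfies

$$\|S\|\ge\gamma\Big(\sum_in_i^2\Big)^{1/2}\ge2\theta\sum_in_i.$$

The feasible point $(0,S/\|S\|)$, or the origin if $S=0$, has total loss $-\|S\|/2$. In a drift round $\langle v,\bar x_t\rangle\le\theta$, because $v\perp U$. Hence, on every sample path,

$$2\mathcal R(T)\ge\sum_t|x_t^0|+\theta\sum_in_i\ge0.\tag{9}$$

Suppose that the epochs are not all completed. Then there are fewer than $Jk$ escapes, and $Jk\le T/2$ because $\theta\ge32/\sqrt T$. Every other round is a drift round or a shielded round. It contributes at least $\min(\theta,\tau/\xi)\ge32R/T$ to the middle expression in (9). Thus $\mathcal R(T)\ge8R$. Since $\mathcal R(T)\ge0$ always, Markov's inequality bounds the probability of this event by $1/8$. ∎

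Call an epoch *cheap* if it is completed with at most $j$ caught escapes.

**Lemma 4** *Each epoch is cheap with probability at most $1/16$.*

**Proof** The learner's seeds are i.i.d., so we may draw them from a separate infinite sequence for each epoch, independent of $A$. Fix an epoch and condition on its sequence.

A *script* consists of a learner state and, for each of the $k$ stages, two items:

- a signed index into the basis of $U^\perp$;
- a symbol $w_i\in\mathcal W\cup\{\bot\}$.

At most $j$ of the symbols may differ from $\bot$. By (5), the number of scripts is at most

$$2^M\big(2D(5^m+1)\big)^k\le2^M36^{mk}\le2^M36^{q}\le(1296\,\kappa)^p.$$

A script defines a simulated epoch. Start the learner in the given state and choose each $v$ by the given index. Classify and answer rounds as in Section 4.1, except at escapes. At the $i$-th escape, use (8) with $w=w_i$ if $w_i\ne\bot$, and use the default constraint otherwise. Say that the script *succeeds* if the simulation produces $k$ escapes, with $\bar x$-components $y_1,\dots,y_k$, and

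$$\|Ay_i\|<\rho\theta\sqrt m\quad\text{whenever }w_i=\bot.$$

If the real epoch is cheap, then the script recording its initial state and the adversary's choices succeeds. It therefore suffices to take a union bound over scripts.

Fix a script. Its simulation depends on $A$ only through the at most $j$ vectors $A^\top w_i$. Choose an $(m-j)\times m$ matrix $O$ whose rows are orthonormal and orthogonal to these $w_i$. Then $G=OA$ is a standard Gaussian matrix independent of the simulation, and $\|Gy\|\le\|Ay\|$ for all $y$.

Condition on the simulation. Each $y_i$ is at distance $\sigma_i>\theta$ from the span of its predecessors. Given $Gy_1,\dots,Gy_{i-1}$, the vector $Gy_i$ is therefore Gaussian with covariance $\sigma_i^2I$ in dimension $r=m-j\ge5m/6$. Its density is at most $(2\pi\theta^2)^{-r/2}$, and the unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. So the conditional probability that $\|Gy_i\|<\rho\theta\sqrt m$ is at most

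$$(e\rho^2m/r)^{r/2}\le(2\rho)^r.$$

At least $k-j$ indices have $w_i=\bot$, so the script succeeds with probability at most $(2\rho)^p$. The union bound gives $(2592\,\kappa\rho)^p\le1/16$. ∎

**Violation bound:** By Lemma 4 and Markov's inequality, at most $J/2$ epochs are cheap with probability at least $7/8$. Gordon's bound $\mathbb E\|A\|\le\sqrt m+\sqrt D$ [16] shows that $\|A\|\le24\sqrt m$ with probability at least $7/8$. With probability at least $1/2$, these two events and that of Lemma 3 all hold.

In that case there are at least $J(j+1)/2$ caught escapes. None is shielded, so each has

$$g_t(x_t)\ge\frac{\|A\bar x_t\|}{4\|A\|}-\tau\ge\frac{\rho\theta}{96}-\tau\ge\tau.$$

Finally, $J\ge\gamma^2/(8k\theta^2)$ and $(j+1)/k\ge\gamma^2$. Therefore

$$\mathbb E\mathcal V(T)\ge\frac{J(j+1)\tau}{4}\ge\frac{\gamma^4\rho}{6400\,\theta}.$$

This holds on average over $A$, hence for some fixed $A$, and proves (6). ∎

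## 5 Conclusions

At $O(\sqrt T)$ regret, the gap between fixed and adversarial hard constraints is governed by memory. A fixed constraint is shown again in every round and needs no storage. Against adversarial constraints, each halving of the violation below $\sqrt T$ costs $d^2/4$ bits, or $d^2/8$ bits under Slater's condition.

Three questions are not settled here. Without Slater's condition and for $R\gg\sqrt T$, Theorems 1 and 2 do not match. For randomized learners, Theorem 2 uses an adversary that sees the decisions, and we make no claim about oblivious adversaries. The codebook is obtained by a covering argument, and we do not bound the time needed to search it.

## A Auxiliary lemmas

We return to the notation of Section 3. Call an affine function *valid* if it is nonnegative on $\mathcal K_\delta+\rho\mathbb B$, and call a frame valid if all its rows are. A valid $s$ satisfies

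$$s(u)\ge\rho\|\nabla s\|\qquad\text{for }u\in\mathcal K_\delta.\tag{10}$$

In particular, a nonzero valid function is positive on $\mathcal K_\delta$. The center of a valid frame therefore exists and is unique.

For an affine function $W$ with gradient $w$, define

$$G(u)=W(u)-\frac\Lambda2\|u\|^2,\qquad F(u)=G(u)+\sum_i\ln b_i(u)-\ln|\det B|,\qquad \Phi=\max_{u\in\mathcal X}F(u).$$

The maximizer is the center $x$. Multiplying rows of $B$ by positive numbers does not change $F$, so $\Phi=G(x)-\ln|\det Z|$. Let $h(z)=z-1-\ln z\ge0$. We will use the inequality $-\ln(1-y)\le y+y^2$ for $y\le1/2$.

**Lemma 5** *Let $B$ be valid. For every $u\in\mathcal X$,*

$$G(u)\le G(x)-\frac\Lambda2\|u-x\|^2+n-\sum_iz_i(u).\tag{11}$$

*If also $b_i(u)>0$ for all $i$, then*

$$F(u)\le\Phi-\frac\Lambda2\|u-x\|^2-\sum_ih(z_i(u)).\tag{12}$$

*For every $u\in\mathcal K_\delta$,*

$$F(u)\ge W(u)-\frac\Lambda2-d\ln\kappa-\frac n2\ln2.\tag{13}$$

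**Proof** First-order optimality at $x$ gives $\langle\nabla G(x),u-x\rangle+\sum_i(z_i(u)-1)\le0$ for all $u\in\mathcal X$. Expanding the quadratic $G$ around $x$ gives (11). Adding $\sum_i\ln z_i(u)-\ln|\det Z|$ gives (12).

For (13), consider the matrix with rows $(b_i(u),\rho\nabla b_i)$. Its determinant is $\rho^d\det B$. By (10), its $i$-th row has norm at most $\sqrt2\,b_i(u)$. Hadamard's inequality gives $|\det B|\le\kappa^d2^{n/2}\prod_ib_i(u)$. ∎

**Lemma 6** *Replace a valid frame by a valid frame $NZ$, keeping $W$ fixed. If the row vector $y=\mathbf 1^\top N^{-1}$ is positive, then $\Phi$ increases by at most $-\ln|\det N|-\sum_i\ln y_i$.*

**Proof** Let $b_i'$ be the new rows, so that $\sum_iy_ib_i'=\sum_iz_i$. Using $\ln b_i'\le y_ib_i'-1-\ln y_i$ and then (11), we get

$$G(u)+\sum_i\ln b_i'(u)\le G(x)-\sum_i\ln y_i\qquad\text{for all }u\in\mathcal X.$$

Now subtract $\ln|\det N|+\ln|\det Z|$ from both sides. ∎

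**Lemma 7** *Let the current frame be valid.*

*(a) Cutting with a valid sharp function gives a valid frame and lowers $\Phi$ by at least $\beta/4$.*

*(b) Encoding gives a valid frame and raises $\Phi$ by at most $\beta/8$.*

**Proof** (a) Since $\sum_l\sigma_l=s(x)>0$, the largest coefficient satisfies $\sigma_i\ge|s|_Z/(2n)>2s(x)$. Rescale $s$ so that $\sigma_i=1$. Then

$$\sum_l|\sigma_l|\le2n,\qquad\sum_{l\ne i}\sigma_l\le-\frac12.$$

The new row is a positive combination of valid functions, so it is valid. It equals $z_i+\beta\sum_{l\ne i}\sigma_lz_l$. Thus $\det N=1$, $y_i=1$, and $y_l=1-\beta\sigma_l\ge1/2$ for $l\ne i$. By Lemma 6, the change in $\Phi$ is at most

$$-\sum_{l\ne i}\ln(1-\beta\sigma_l)\le-\frac\beta2+4n^2\beta^2=-\frac\beta4.$$

(b) Here $N=(I+2\nu\mathbf 1\mathbf 1^\top)(I+E)$ with $\|E\|\le\nu$. Every entry of $N$ is at least $-\nu+2\nu(1-n\nu)\ge0$, so the new rows are valid. Also $\|N-I\|\le4n\nu$. Hence $N$ is invertible, $\|N^{-1}-I\|\le8n\nu$, and $|y_i-1|\le8n^{3/2}\nu$. By Lemma 6, the increase is at most

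$$8n^2\nu+16n^{5/2}\nu\le24n^{5/2}\nu\le\beta/8.\qquad∎$$

## B Proof of lemmas in Theorem 1

### B.1 Proof of Lemma 1

**The algorithm is well defined.** The positive constants and the functions $2\pm u_l$ are valid, because $\mathcal K_\delta+\rho\mathbb B\subseteq2\mathbb B$. If $v_t>0$, convexity gives

$$e_t(u)\ge g_t(x_t)-g_t(u)\ge v_t\qquad\text{for }u\in\mathcal K_\delta.\tag{14}$$

Since $\|a_t\|\le1$, the function $\rho+e_t$ is then valid. By Lemma 7 and induction, every frame that occurs is valid.

The loop in step 2 terminates. Each cut lowers $\Phi$ by at least $\beta/4$, while (13) at $u=x^\circ$ bounds $\Phi$ from below independently of the frame.

When the loop stops, $|2+u_l|_Z+|2-u_l|_Z\le16n$ for every $l$. Hence $|1|_Z\le4n$ and $|u_l|_Z\le8n$. The rows of $Z^{-1}$ are the coefficient vectors of $1,u_1,\dots,u_d$, so $\|Z^{-1}\|\le8n^{3/2}$. If there is no overflow, then $z_i(x)=1$ and $\|x\|\le1$ imply that each row of $Z$ has norm at most $1+28\Lambda\kappa\le42\Lambda\kappa$. So (1) holds, and $Z$ can be encoded.

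**Upper bound on the potential.** Fix a phase $k$. Set $W=0$ at its start, where $|\det B|=1$ and $\Phi\le d\ln3$. In a gradient round, add to $W$ the affine function

$$\eta_k\langle\ell_t,x_t-u\rangle+\frac{r_t}{2}\Big(\frac{e_t(u)}{\omega}-r_t\Big)+\langle\zeta_t,u\rangle.\tag{15}$$

Here $\zeta_t$ is the error made in rounding $w$, so $\|\zeta_t\|\le1/(2T)$. This keeps $\nabla W=w$.

Write $\frac{r_t}{2\omega}e_t=\sum_i\sigma_iz_i$. Then $\sum_i\sigma_i=0$ and $\sum_i|\sigma_i|\le r_t/2\le1/2$. For all $u$ and all $z>0$,

$$\eta_k\langle\ell_t,x_t-u\rangle-\frac\Lambda2\|u-x_t\|^2\le\frac{\eta_k^2}{2\Lambda}\le\frac{\Lambda}{2T},$$

$$\sigma_iz-h(z)\le-\ln(1-\sigma_i)\le\sigma_i+\sigma_i^2.$$

Adding (15) to (12) therefore shows that $\Phi$ increases by at most

$$\frac{\Lambda+1}{2T}+\frac{r_t^2}{4}-\frac{r_t^2}{2}=\frac{\Lambda+1}{2T}-\pi_t.$$

In a cut round $W$ is unchanged, and Lemma 7 shows that $\Phi$ falls by at least $\beta/8=\pi_t$. So after the last round of the phase, before any reset,

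$$\Phi\le d\ln3+\frac{\Lambda+1}{2}-\Pi_k.\tag{16}$$

**Lower bound on the potential.** Let $u\in\mathcal K_\delta$. The middle term of (15) is nonnegative at $u$: it vanishes if $v_t=0$, and otherwise (14) applies. Hence $W(u)\ge\eta_kL_k(u)-1/2$. Combining this with (12), (13) and (16) gives

$$\eta_kL_k(u)+\Pi_k+\sum_ih(z_i(u))\le\Lambda+1+d\ln(3\kappa)+\frac n2\ln2\le3\Lambda,$$

where we used $\kappa\le T$ and $3\sqrt2<5$.

If the phase overflows, (10) gives $z_i(u)>14\Lambda$ for some $i$. Since $h(z)\ge z/2-1$, the sum of the $h(z_i(u))$ is then at least $6\Lambda$. This proves (2). ∎

### B.2 Proof of Lemma 2

The covering property is unchanged if all matrices are multiplied by the same scalar. So it suffices to cover the set $\mathcal M$ of matrices with singular values in $[1,K]$, where $K=336n^2\Lambda\kappa$.

Let $\mathcal U$ be the set of matrices $I+E$ for which all entries of $E$ are at most $\nu/(4n)$ in absolute value. Then $\|E\|\le\nu/4$. Take a maximal family of matrices $Y\in\mathcal M$ whose sets $\mathcal UY$ are pairwise disjoint. For any $Z\in\mathcal M$, maximality gives a member $Y$ with $(I+E)Y=(I+E')Z$ for some $I+E,\,I+E'\in\mathcal U$. Hence

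$$\|YZ^{-1}-I\|=\|(I+E)^{-1}(E'-E)\|\le\nu.$$

It remains to count the family.

The measure $d\mu=|\det Z|^{-n}dZ$ is invariant under right multiplication, and $\mu(\mathcal U)\ge(\nu/(4n))^{n^2}$. Each $\mathcal UY$ lies in the set $\mathcal M'$ of matrices with singular values in $[1/2,2K]$.

We use the Jacobian of the singular value decomposition [7]. Lebesgue measure on $n\times n$ matrices induces the density $c_n\prod_{i<l}(s_i^2-s_l^2)$ on the singular values $s_1>\dots>s_n>0$, where $c_n=2^{-n}\prod_{i=1}^n\operatorname{area}(S^{i-1})^2$. Every unit sphere has area below 34, so $c_n\le34^{2n}$.

On $\mathcal M'$ we have

$$\prod_{i<l}(s_i^2-s_l^2)\prod_is_i^{-n}\le\prod_is_i^{\,n+1-2i}\prod_is_i^{-1}\le(4K)^{\lfloor n^2/4\rfloor}\prod_is_i^{-1}.$$

The last step holds because the exponents $n+1-2i$ sum to zero and the positive ones sum to $\lfloor n^2/4\rfloor$. Integrating gives

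$$|\mathcal N|\le\frac{\mu(\mathcal M')}{\mu(\mathcal U)}\le34^{2n}\,(4K)^{\lfloor n^2/4\rfloor}\,(\ln4K)^n\,(4n/\nu)^{n^2}.$$

Taking logarithms proves the lemma. ∎

## C Proof of Theorem 3

Let $\kappa^*=\min\{X,\sqrt{X/\xi}\}$. Then $1\le\kappa^*\le X\le\sqrt T$.

**Upper bound:** Run SCOO with $\kappa=2H\kappa^*$. The inputs are admissible, because $\kappa\le VX=T/R\le\sqrt T$ and $R\le T/V\le T$. Since $H\le V\le T/R\le R$, the regret is at most $6R$.

If $\xi X\ge1$, then $\kappa^*=\sqrt{X/\xi}$ and $T/(\xi R\kappa^2)=V/(4H^2)$. Otherwise $\kappa^*=X$ and $R=\sqrt T$, so $\sqrt T/\kappa=V/(2H)$. In both cases Theorem 1 gives $\mathcal V(T)\le H+V/2\le V$. The memory is at most $\frac{d^2}{4}\log_2\kappa^*+O(\Delta)$, because $\log H=O(\log(d\log T))$.

**Lower bound:** Apply Theorem 2 with regret $6R$ and $\epsilon=1/d$. Since $V\ge\sqrt d$, it gives

$$\kappa+\xi\kappa^2\ge\frac{cX}{12d^2}.$$

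We may assume $c\le1$. One of the two terms on the left is at least half of the right side, so $\kappa\ge c\kappa^*/(24d^2)$. Therefore

$$M=\frac{q}{1+1/d}\log_2\kappa\ge\Big(\frac{d^2}{4}-O(d)\Big)\log_2\kappa^*-O(d^2\log d)\ge\frac{d^2}{4}\log_2\kappa^*-O(\Delta).\qquad∎$$

## D Proof of Corollary 1

Fix a $T^{-2}$-net of $\mathcal X$ contained in $\mathcal X$, whose points take $O(d\log T)$ bits to name. Start at any net point. After round $t$, project $x_t-\ell_t/\sqrt T$ onto $\{x\in\mathcal X:g_t(x)\le0\}$, and let $x_{t+1}$ be the nearest net point. After the first round $t\ge2$ with $g_t(x_t)>T^{-2}$, switch to SCOO for the remaining rounds. The proof of Theorem 1 applies unchanged to fewer than $T$ rounds.

Before the switch, every $u\in\mathcal K$ satisfies

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-\frac{2}{\sqrt T}\langle\ell_t,x_t-u\rangle+\frac1T+\frac4{T^2}.$$

Summing shows that these rounds contribute at most $\frac{\sqrt T}{2}(5+4/T)\le4\sqrt T$ to the regret. They contribute at most $2+2+1/T\le5$ to the violation, since only the first and the last of them can exceed $T^{-2}$.

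If the constraint is fixed, then $g(x_t)\le T^{-2}$ for all $t\ge2$. The switch never occurs, and $\mathcal V(T)\le3$. ∎
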